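\documentclass[12pt]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[The exact heat cost of controlling a linear system]{A complete family of second laws and the exact heat cost of Langevin control of a linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Second-law-like inequalities bound the heat released by a feedback controller by an information rate, but with a noisy sensor they are generally not attained.
We find the exact limit for a linear system with Gaussian noise, read through a given linear sensor with thermal white noise.
The controller may be any finite-dimensional Langevin device with bounded second moments; it may be nonlinear, depend on time and contain lossless elements.
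The least heat rate that maintains strictly feasible second moments of state and action is $k_{\rm B}T$ times the total pole shift of the slowest linear observer that is accurate enough for the task.
It is also $k_{\rm B}T$ times the supremum of a Gaussian information flow over virtual systems that the sensor cannot tell from the real one.
This family of second laws is therefore complete, and nonlinear controllers save nothing.
Approaching the optimal linear-quadratic cost, for positive definite weights and a minimal compensator, takes exactly $2k_{\rm B}T$ per nat of transfer entropy.
Lossless elements are essential.
Under regularity and nondegeneracy assumptions, an overdamped memory that estimates a stable signal with more variables than sensor channels needs power of order $1/\delta$ to come within $\delta$ of the Kalman-Bucy error.
\end{abstract}

\maketitle

\section{Introduction}

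Landauer's principle puts a price on the reuse of a memory~\cite{Landauer}.
A feedback controller reuses its memory all the time, and so it has a running cost.
If the controller is in a steady state with a reservoir at temperature $T$, the rate at which it releases heat obeys
\begin{equation}\label{eq:2law}
{\dot Q}\ge k_{\rm B}T\,{\dot I}_{\rm flow},
\end{equation}
where ${\dot I}_{\rm flow}$ is the information flow from the controlled system, or plant~\cite{Allahverdyan,Hartich2014,HorowitzEsposito}.
Horowitz and Sandberg~\cite{HS} placed this quantity in a hierarchy, above the entropy pumping~\cite{KimQian} and below the transfer entropy rate, and asked which of them expresses the cost of measurement.
In a model of feedback cooling they found that the Kalman-Bucy filter makes the information flow equal to the transfer entropy rate, while in general the latter does not bound the heat of a single, continually rewritten memory.
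Their comparison leads to a more basic question.
Given a plant, a sensor and a task, how much heat does the best controller actually release?

Several partial answers are known.
A controller that may couple to the plant arbitrarily strongly and quickly can attain the information bound~\cite{Ehrich}, but this amounts to a sensor of unlimited quality.
For noisy sensors, Sandberg \etal derived power requirements for circuits that implement the Kalman-Bucy filter~\cite{Sandberg2014,SandbergAllerton}.
The work closest to ours is that of Hartich, Barato and Seifert~\cite{Hartich2016}.
They proved that a memory whose information flow \emph{exactly} equals its transfer entropy rate has efficiency at most one half, and they worked out the trade-off for a scalar signal read by a scalar linear sensor; see also~\cite{MatsumotoSagawa}.
More recent lower bounds involve Fisher information~\cite{MatsumotoSasa,Dechant} or the entropy growth of the uncontrolled plant~\cite{Leighton}.
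In control theory, the least directed information needed for linear-quadratic control is known~\cite{Tanaka}, but that quantity is not a heat.
To our knowledge, the least heat over nonlinear Langevin controllers with a given noisy sensor has not been determined, even for one Brownian particle.

We determine it here for linear plants and sensors of any dimension.
In the setting of \sref{sec:model}, and for strictly feasible tasks, the answer is
\begin{equation}\label{eq:answer}
\inf{\dot Q}=k_{\rm B}T\,\min_L\tr(LC)=k_{\rm B}T\,\sup_X{\dot I}_X .
\end{equation}
Here $C$ describes the sensor, and $L$ runs over the gains of the linear observers that are accurate enough for the task.
The last expression comes from the following observation.
A controller meets the plant only through the sensor, and many different plants produce the same sensor signal.
The controller must therefore obey the second law for \emph{all} of them.
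These virtual plants, labeled by a matrix $X$, are familiar from stochastic realization theory~\cite{Faurre,Lindquist}.
In \sref{sec:information} we derive a bound ${\dot I}_X$ from each of them and compute the best one.
In \sref{sec:energetics} we build controllers that approach it, and then draw the consequences for optimal control, for feedback cooling and for overdamped memories.

\section{Feedback control model}\label{sec:model}

From now on $k_{\rm B}=1$.
We order symmetric matrices by $\preceq$ and $\prec$, and write $|\cdot|$ for the Euclidean or Frobenius norm.
A matrix is Hurwitz if its eigenvalues have negative real parts.

\subsection{Dynamics of the plant and sensor}

The state $x_t\in\mathbb{R}^n$ of the plant and the record $Y_t\in\mathbb{R}^r$ of the sensor evolve as
\begin{equation}\label{eq:plant}
\rmd x=(Ax+Bu)\,\rmd t+N^{1/2}\rmd V,\qquad \rmd Y=Cx\,\rmd t+\sqrt2\,\rmd W,
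\end{equation}
where $V$ and $W$ are independent standard Wiener processes and $u_t\in\mathbb{R}^p$, $p\ge1$, is the action.
Estimation is the case $B=0$, with $u$ the estimate.
We assume throughout that $(A,N^{1/2})$ is controllable and $(A,C)$ is detectable.
The plant may be unstable and $N$ may be singular.

A linear observer with gain $L$ is the rule $\rmd\hat x=(A\hat x+Bu)\rmd t+L(\rmd Y-C\hat x\,\rmd t)$.
We call $L$ stabilizing if $A_L=A-LC$ is Hurwitz.
The stationary error covariance $P_L$ then solves
\begin{equation}\label{eq:lyap}
A_LP_L+P_LA_L^\top+N+2LL^\top=0.
\end{equation}
For a symmetric matrix $X$, let
\begin{equation}\label{eq:NX}
N_X=N+AX+XA^\top-\frac12XC^\top CX,\qquad L_X=\frac12XC^\top .
\end{equation}
Completing the square in \eref{eq:lyap} gives an identity that we will use repeatedly,
\begin{equation}\label{eq:key}
A_L(P_L-X)+(P_L-X)A_L^\top=-N_X-2(L-L_X)(L-L_X)^\top .
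\end{equation}

The Riccati equation $N_X=0$ has a unique positive definite solution $P_*$.
The Kalman-Bucy gain $L_*=P_*C^\top/2$ is stabilizing, and $P_{L_*}=P_*$~\cite{Kwakernaak}.
By \eref{eq:key},
\begin{equation}\label{eq:order}
X\preceq P_*\preceq P_L\qquad\mbox{whenever $N_X\succeq0$ and $L$ is stabilizing.}
\end{equation}
The transfer entropy rate from the plant to the record does not depend on the controller.
It is~\cite{Kadota,Sandberg2014}
\begin{equation}\label{eq:TE}
{\dot I}_{x\to Y}=\frac14\tr(CP_*C^\top)=\frac12\tr(L_*C).
\end{equation}

\subsection{Dynamics and energetics of the controller}

The controller has a state $y_t\in\mathbb{R}^d$ and exchanges heat with a reservoir at temperature $T$ through $k\ge r$ ports.
Both $d$ and $k$ are arbitrary.
The first $r$ ports are the sensor channels, whose noise is thermal as in section~4.1 of~\cite{HS}.
The others carry noise but no signal.
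To treat all ports alike, we pad $C$ with zero rows and extend $W$ and $Y$ to $k$ components.
The dynamics is the Stratonovich equation
\begin{equation}\label{eq:controller}
\rmd y=f\,\rmd t+\sum_{j=1}^kb_j\circ\left[(g_j+\nabla\cdot b_j)\,\rmd t+\rmd Y_j\right],\qquad u=u(y,t).
\end{equation}
The vector fields $f$ and $b_j$, the forces $g_j$ and the action $u$ are smooth functions of $(y,t)$.
We require that $\nabla\cdot f=0$, and that $\nabla\cdot b_j=0$ for $j\le r$.
The probability current of $y$ is then
\begin{equation}
J^y=fp+\sum_jb_j\left[(g_j+(Cx)_j)\,p-b_j\cdot\nabla_yp\right].
\end{equation}

The volume-preserving drift $f$ is the reversible, or lossless, part of the motion, such as a Hamiltonian flow or the action of a gyrator.
Underdamped devices have the $b_j$ along their momenta.
Overdamped devices have $f=0$ and diffusion matrix $\sum_jb_jb_j^\top$.
The forces need not be conservative, so powered elements are included.
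As in~\cite{HS}, sensing has no back action on the plant and actuation has none on the controller.

Stochastic thermodynamics identifies the heat with the product of irreversible forces and irreversible currents~\cite{Seifert,Spinney}.
The signal $Cx$ may count as an irreversible force, as in~\cite{Hartich2016}, or as a reversible drift, as the velocity does in~\cite{HS}.
We set $\epsilon=1$ in the first case and $\epsilon=0$ in the second.
The irreversible force in units of $T$ is $g+\epsilon Cx$, and after an integration by parts the heat rate is
\begin{equation}\label{eq:heat}
\fl {\dot Q}=T\liminf_{t\to\infty}\frac1t\int_0^t\E\,h(x_s,y_s,s)\,\rmd s,\qquad
h=|g+\epsilon Cx|^2+\sum_j\nabla\cdot(b_jg_j).
\end{equation}
We take this as the definition, since it does not require a density.

As an example, the filter $\tau\dot y=v-y+\eta$ of~\cite{HS}, with noise intensity $\sigma^2=2\tau T$, has $C=\sqrt2/\sigma$, $b=1/(\tau C)$ and $g=-Cy$.
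For $\epsilon=0$, \eref{eq:heat} returns the heat $(\E y^2-T)/\tau$ found there.

We start the plant from a centered Gaussian with covariance $\Sigma_0\succ P_*$, independent of $y_0$.
This says that the controller initially knows less than a stationary Kalman-Bucy filter.
A controller is \emph{admissible} if
\begin{itemize}
\item $y_0$ has a density of finite entropy and is independent of the noises;
\item the closed loop does not explode, and $\sup_t\E(|x_t|^2+|y_t|^2)<\infty$;
\item $\E\int_0^t(|u|^2+|g|^2+\sum_j|\nabla\cdot(b_jg_j)|)\,\rmd s<\infty$ for every $t$.
\end{itemize}
The moment bound prevents the controller from storing entropy forever on a blank tape.

\subsection{Control tasks and their cost}

A task prescribes the second moments of state and action.
A controller \emph{realizes} the matrix $M\succeq0$ if
\begin{equation}
\lim_{t\to\infty}\frac1t\int_0^t\E\left[{x_s\choose u_s}{x_s\choose u_s}^{\!\top}\right]\rmd s
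=M=\left(\begin{array}{cc}\Sigma&\Sigma_{xu}\\ \Sigma_{xu}^\top&\Sigma_{uu}\end{array}\right).
\end{equation}
Kinetic temperatures, extracted work, estimation errors and all other quadratic objectives are functions of $M$.
By It\^o's formula, a realized $M$ is \emph{stationary}, meaning that
\begin{equation}\label{eq:stationary}
A\Sigma+\Sigma A^\top+B\Sigma_{xu}^\top+\Sigma_{xu}B^\top+N=0.
\end{equation}
The accuracy that the task demands is the Schur complement
\begin{equation}
\Pi=\Sigma-\Sigma_{xu}\Sigma_{uu}^+\Sigma_{xu}^\top ,
\end{equation}
where $+$ denotes the pseudoinverse.
It is the second moment of the regression residual $x-Du$, with $D=\Sigma_{xu}\Sigma_{uu}^+$.
We have $M\succeq{\rm diag}(P,0)$ if and only if $P\preceq\Pi$.

For $\Pi\succeq P_*$, let ${\cal L}(\Pi)$ be the set of stabilizing gains with $P_L\preceq\Pi$, and put
\begin{equation}\label{eq:kappa}
\kappa(\Pi)=\min_{L\in{\cal L}(\Pi)}\tr(LC).
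\end{equation}
Since $\tr(LC)=\tr A-\tr A_L$, this is the total leftward shift of the poles in the slowest observer that meets the required accuracy.

The minimum exists because ${\cal L}(\Pi)$ contains $L_*$ and is compact.
Indeed, the trace of \eref{eq:lyap} bounds $|L|$.
A limit $(L,P)$ of pairs $(L,P_L)$ again solves \eref{eq:lyap}, with $0\preceq P\preceq\Pi$.
If $w^\dagger A_L=\mu w^\dagger$ with ${\rm Re}\,\mu\ge0$, that equation forces $Nw=0$ and $L^\top w=0$.
Then $w^\dagger A=\mu w^\dagger$, and controllability gives $w=0$.
So the limit gain is stabilizing.

Finally, for $N_X\succeq0$ and $\Pi\succ X$, we define
\begin{equation}\label{eq:IX}
{\dot I}_X(\Pi)=\tr A+\frac12\tr\left[N_X(\Pi-X)^{-1}\right].
\end{equation}

\begin{theorem}\label{thm:main}
Let $(A,N^{1/2})$ be controllable, $(A,C)$ detectable and $\epsilon\in\{0,1\}$.
\begin{enumerate}
\item If an admissible controller realizes $M$, then $\Pi\succeq P_*$ and ${\dot Q}\ge T\kappa(\Pi)$.
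\item Let $M\succeq0$ be strictly feasible, that is, stationary with $\Pi\succ P_*$.
Then, over the admissible controllers that realize $M$,
\begin{equation}\label{eq:main}
\inf{\dot Q}=T\kappa(\Pi)=T\sup_{X:\,N_X\succeq0}{\dot I}_X(\Pi).
\end{equation}
The infimum is the same over autonomous linear controllers with $d=n+p$.
\end{enumerate}
\end{theorem}

We prove part (i) and the second equality in \sref{sec:information}, and the rest in \sref{sec:construction}.

\section{Information}\label{sec:information}

\subsection{Virtual plants}

Fix a symmetric $X$ with $N_X\succeq0$; it need not be positive.
We connect the given controller to the \emph{virtual plant}
\begin{equation}\label{eq:virtual}
\eqalign{
\rmd\tilde x&=(A\tilde x+B\tilde u)\,\rmd t+N_X^{1/2}\rmd V+\sqrt2\,L_X\rmd W,\\
\rmd\tilde Y&=C\tilde x\,\rmd t+\sqrt2\,\rmd W,}
\end{equation}
started from a centered Gaussian of covariance $\Sigma_0-X$, which is positive definite by \eref{eq:order}.
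Tildes mark the variables of this loop.
Part of the noise of the virtual plant is shared with the sensor, and $N_X$ is the part that remains private.
Without feedback, \eref{eq:virtual} is the classical family of realizations of a Gaussian signal~\cite{Faurre,Lindquist}.
We need the following closed-loop version.

\begin{lemma}\label{lem:virtual}
For an admissible controller the virtual loop does not explode.
For every $t$ we can write $x_t=m_t+e_t$ and $\tilde x_t=\tilde m_t+\tilde e_t$, where $(m_t,y_t)$ and $(\tilde m_t,\tilde y_t)$ have the same law.
The errors are centered Gaussians, independent of the respective pairs, with ${\rm Cov}\,\tilde e_t={\rm Cov}\,e_t-X$.
\end{lemma}

\begin{proof}
Let $(x^0,Y^0)$ and $(\tilde x^0,\tilde Y^0)$ be the solutions with zero action, and let $\Sigma_t={\rm Cov}\,x^0_t$.
The total noise intensity of $\tilde x$ is $N_X+2L_XL_X^\top=N+AX+XA^\top$, so ${\rm Cov}\,\tilde x^0_t=\Sigma_t-X$.
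For $s<t$,
\begin{equation}
\fl \partial_s\E[\tilde x^0_t\tilde Y_s^{0\top}]=\rme^{A(t-s)}\left[(\Sigma_s-X)C^\top+2L_X\right]
=\rme^{A(t-s)}\Sigma_sC^\top=\partial_s\E[x^0_tY_s^{0\top}].
\end{equation}
This kernel and the white noise intensity determine the covariance of the record.
Hence the Gaussian processes $Y^0$ and $\tilde Y^0$ have the same law.
The conditional means of $x_t^0$ and $\tilde x_t^0$, given the record up to $t$, are the same linear functional of it.
The residuals $e_t$ and $\tilde e_t$ are independent of that record and of $y_0$, and their covariances differ by $X$.

Now put $x^u_t=\int_0^t\rme^{A(t-s)}Bu_s\,\rmd s$, so that $x=x^0+x^u$ and $\rmd Y=\rmd Y^0+Cx^u\rmd t$.
The pair $(x^u,y)$ solves a stochastic differential equation with smooth coefficients driven by $Y^0$ alone.
It is therefore a causal functional of $(y_0,Y^0)$, and the same functional appears in the virtual loop.
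Take $m_t$ to be $x_t^u$ plus the conditional mean of $x^0_t$, and define $\tilde m_t$ in the same way.
\end{proof}

It follows that the virtual loop realizes $M-{\rm diag}(X,0)$.
Choosing $X=P_*$ proves that $\Pi\succeq P_*$.
Since $\epsilon^2=\epsilon$, the lemma also gives
\begin{equation}\label{eq:heatshift}
\E\,h(\tilde x_t,\tilde y_t,t)=\E\,h(x_t,y_t,t)-\epsilon\tr(CXC^\top).
\end{equation}

\subsection{Information flow of a virtual plant}

We use the second law in a form that allows degenerate noise.
It is proved in \ref{sec:balance}.

\begin{lemma}\label{lem:balance}
Let $z_t$ be a nonexploding solution of
\begin{equation}\label{eq:z}
\rmd z=\Big(v+\sum_j\beta_j\nabla\cdot\beta_j\Big)\rmd t+\sqrt2\sum_j\beta_j\circ\rmd W_j,
\end{equation}
with coefficients smooth in $(z,t)$.
Suppose that $z_0$ has a density of finite entropy and that $\sup_t\E|z_t|^2<\infty$.
Let $\phi_j(z,t)$ be smooth, and set $v'=v-2\sum_j\beta_j\phi_j$.
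If $\E\int_0^t(|\phi|^2+|\nabla\cdot v'|)\,\rmd s<\infty$ for all $t$, then
\begin{equation}
\liminf_{t\to\infty}\frac1t\,\E\int_0^t\left(|\phi|^2-\nabla\cdot v'\right)\rmd s\ge0 .
\end{equation}
\end{lemma}

The virtual loop $z=(\tilde x,\tilde y)$ has the form \eref{eq:z}, with
\begin{equation}
v=\Big(A\tilde x+B\tilde u,\ f+\sum_jb_j\,[g_j+(C\tilde x)_j]\Big).
\end{equation}
Its first $k$ noise fields are $\beta_j=((L_X)_j,b_j)$, where $(L_X)_j$ is the $j$th column.
The other $n$ are the columns of $(N_X/2)^{1/2}$, acting on $\tilde x$ only.
No extra drift appears in $\tilde x$, because at each port either $(L_X)_j$ or $\nabla\cdot b_j$ vanishes.
Likewise $(C\tilde x)_j\nabla\cdot b_j=0$, so
\begin{equation}
\nabla\cdot v=\tr A+\sum_j\nabla\cdot(b_jg_j).
\end{equation}

For any symmetric matrix $\Gamma$, we choose the first $k$ and the last $n$ components of $\phi$ as
\begin{equation}
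\phi=\left(g+\epsilon C\tilde x,\ -(N_X/2)^{1/2}\,\Gamma(\tilde x-D\tilde u)\right).
\end{equation}
Then $\sum_j\nabla\cdot(\beta_j\phi_j)=\sum_j\nabla\cdot(b_jg_j)+\epsilon\tr(CL_X)-\frac12\tr(N_X\Gamma)$, and hence
\begin{equation}\label{eq:integrand}
\fl |\phi|^2-\nabla\cdot v'=h(\tilde x,\tilde y,t)+\epsilon\tr(CXC^\top)-\tr A-\tr(N_X\Gamma)+\frac12\left|N_X^{1/2}\Gamma(\tilde x-D\tilde u)\right|^2 .
\end{equation}
The hypotheses of lemma~\ref{lem:balance} follow from admissibility and lemma~\ref{lem:virtual}.
By \eref{eq:heatshift}, the first two terms on the right of \eref{eq:integrand} have the same mean as $h$ in the \emph{real} loop.
The time-averaged second moment of $\tilde x-D\tilde u$ is $\Pi-X$.
We conclude that
\begin{equation}\label{eq:affine}
\frac{\dot Q}{T}\ge\tr A+\tr(N_X\Gamma)-\frac12\tr\left[N_X\Gamma(\Pi-X)\Gamma\right].
\end{equation}

If $\Pi\succ X$, the right side is largest at $\Gamma=(\Pi-X)^{-1}$, where it equals ${\dot I}_X(\Pi)$.
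Increasing $\Pi$ only weakens \eref{eq:affine}.
Thus every admissible controller that realizes $M$ obeys
\begin{equation}\label{eq:family}
{\dot Q}\ge T{\dot I}_X(\Pi')\qquad\mbox{whenever $N_X\succeq0$, $\Pi'\succeq\Pi$ and $\Pi'\succ P_*$.}
\end{equation}

\subsection{The best bound in the family}

\begin{lemma}\label{lem:dual}
If $\Pi\succ P_*$, then $\sup_X{\dot I}_X(\Pi)=\kappa(\Pi)$.
Moreover, $\kappa(\Pi)$ is the infimum of $\tr(LC)$ over stabilizing gains with $P_L\prec\Pi$.
\end{lemma}

\begin{proof}
Let $L\in{\cal L}(\Pi)$ and $N_X\succeq0$.
Let $\Xi\succ0$ solve $A_L\Xi+\Xi A_L^\top=-I$, and set $\Delta=P_L-X+\eta\Xi\succ0$ for $\eta>0$.
Identity \eref{eq:key} gives $N_X\preceq-A_L\Delta-\Delta A_L^\top$.
Therefore
\begin{equation}
{\dot I}_X(\Pi+\eta\Xi)\le\tr A+\frac12\tr(N_X\Delta^{-1})\le\tr A-\tr A_L=\tr(LC).
\end{equation}
Letting $\eta\to0$ shows that $\sup_X{\dot I}_X(\Pi)\le\kappa(\Pi)$.

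For the other direction, minimize $\tr(LC)-\eta\ln\det(\Pi-P_L)$ over the compact set ${\cal L}(\Pi)$.
This function is finite at $L_*$, and it is $+\infty$ where $\Pi-P_L$ is singular.
So it has an interior minimizer $L$, with $P=P_L\prec\Pi$.
Define $\Theta\succ0$ and $\Gamma\succ0$ by
\begin{equation}\label{eq:adjoint}
\Theta=\eta(\Pi-P)^{-1},\qquad A_L^\top\Gamma+\Gamma A_L=-2\Theta .
\end{equation}
Varying \eref{eq:lyap} gives
\begin{equation}
A_L\,\delta P+\delta P\,A_L^\top=(PC^\top-2L)\,\delta L^\top+\delta L\,(PC^\top-2L)^\top ,
\end{equation}
so that $\tr(\Theta\,\delta P)=-\tr[\Gamma(PC^\top-2L)\,\delta L^\top]$.
The first-order condition $\tr(\delta L\,C)+\tr(\Theta\,\delta P)=0$ now reads $C^\top=\Gamma(PC^\top-2L)$.
In other words,
\begin{equation}
L=L_X\qquad\mbox{for}\quad X=P-\Gamma^{-1}.
\end{equation}
By \eref{eq:key} and \eref{eq:adjoint}, $N_X=2\Gamma^{-1}\Theta\Gamma^{-1}\succ0$, so this $X$ belongs to the family.

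From \eref{eq:adjoint} we have $\tr(\Theta\Gamma^{-1})=-\tr A_L$.
Consequently
\begin{equation}
\fl \tr(N_X\Gamma)=-2\tr A_L,\qquad
\frac12\tr[N_X\Gamma(\Pi-X)\Gamma]=\tr[\Theta(\Pi-P+\Gamma^{-1})]=n\eta-\tr A_L .
\end{equation}
Since ${\dot I}_X(\Pi)$ is the maximum over $\Gamma$ of the right side of \eref{eq:affine}, we obtain ${\dot I}_X(\Pi)\ge\tr(LC)-n\eta$.
Both claims follow as $\eta\to0$.
\end{proof}

Together, \eref{eq:family} and lemma~\ref{lem:dual} give ${\dot Q}\ge T\kappa(\Pi+\eta I)$ for all $\eta>0$.
The compact sets ${\cal L}(\Pi+\eta I)$ decrease to ${\cal L}(\Pi)$, so $\kappa(\Pi+\eta I)\to\kappa(\Pi)$.
This proves part (i) of theorem~\ref{thm:main}.

\subsection{Discussion}

The member $X=0$ of the family is the real plant.
Its bound ${\dot I}_0=\tr A+\frac12\tr(N\Pi^{-1})$ is the ordinary information flow of a Gaussian steady state with conditional covariance $\Pi$.
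For a Brownian particle it is the formula in section~3.2 of~\cite{HS}.
This bound does not involve the sensor at all.
For $L\in{\cal L}(\Pi)$, \eref{eq:lyap} gives
\begin{equation}
{\dot I}_0(\Pi)\le{\dot I}_0(P_L)=\tr(LC)-\tr(L^\top P_L^{-1}L).
\end{equation}
So it falls strictly short of the true cost unless the optimal gain is zero.

Each ${\dot I}_X$ is convex and nonincreasing in $\Pi$, and $\Pi$ is concave in $M$.
Hence $\kappa$ is a convex function of the strictly feasible task, although \eref{eq:kappa} does not make this apparent.

\section{Energetics of optimal controllers}\label{sec:energetics}

\subsection{Controllers that approach the bound}\label{sec:construction}

We now finish the proof of theorem~\ref{thm:main}.
Let $M$ be strictly feasible, and let $L$ be stabilizing with $P_L\prec\Pi$.
By lemma~\ref{lem:dual}, it is enough to realize $M$ with a heat rate arbitrarily close to $T\tr(LC)$.
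We prescribe the steady state and solve for the dynamics, in the manner of covariance control~\cite{Hotz}.

Choose $\eta>0$ so small that the solution $P\succ0$ of
\begin{equation}\label{eq:Peta}
A_LP+PA_L^\top+N+2LL^\top+2\eta I=0
\end{equation}
still satisfies $P\prec\Pi$.
Set $S=L$ if $\epsilon=0$, and $S=PC^\top-L$ if $\epsilon=1$; here $S$ has one column per sensor channel.
In both cases \eref{eq:Peta} is equivalent to
\begin{equation}\label{eq:PS}
AP+PA^\top+N-SCP-PC^\top S^\top+2SS^\top+2\eta I=0.
\end{equation}

The square root of $M-{\rm diag}(P,0)\succeq0$ provides matrices $R$ and $K$, each with $d=n+p$ columns, such that
\begin{equation}
RR^\top=\Sigma-P\succ0,\qquad RK^\top=\Sigma_{xu},\qquad KK^\top=\Sigma_{uu}.
\end{equation}
In particular, $RR^+=I$.
Let the $p$ columns of $Z$ be a basis of $\ker R$.
We use constant port vectors, the columns of
\begin{equation}
b=(R^+S,\ b_{\rm int}),\qquad b_{\rm int}=(\sqrt\eta\,R^+,\ \lambda Z),\qquad\lambda>0 .
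\end{equation}
The internal block $b_{\rm int}$ is square and invertible.

With $C$ padded, put $\Lambda=AR+BK-Rbb^\top+PC^\top b^\top$.
Subtracting \eref{eq:PS} from \eref{eq:stationary} shows that $\Lambda R^\top+R\Lambda^\top=0$.
Hence
\begin{equation}
\Omega=R^+\Lambda-(R^+\Lambda)^\top-R^+\Lambda R^\top(R^+)^\top
\end{equation}
is antisymmetric and satisfies $R\Omega=\Lambda$.
The controller is
\begin{equation}\label{eq:optimal}
\rmd y=(\Omega-bb^\top)\,y\,\rmd t+b\,(\rmd Y-CRy\,\rmd t),\qquad u=Ky .
\end{equation}

We claim that the moments $\E xx^\top=\Sigma$, $\E xy^\top=R$ and $\E yy^\top=I$ are stationary.
They describe a state in which $x-Ry$ has covariance $P$ and is uncorrelated with $y$, so the joint covariance is positive definite.
The $xx$ equation is \eref{eq:stationary}.
The $yy$ equation is $\Omega+\Omega^\top=0$.
The $xy$ equation is
\begin{equation}
AR+BK+R(\Omega-bb^\top)^\top+PC^\top b^\top=\Lambda-R\Omega=0 .
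\end{equation}

Suppose that $(w_x,w_y)$ is a left eigenvector of the closed-loop matrix whose eigenvalue has nonnegative real part.
The stationary covariance equation forces it to annihilate the noise.
Then $w_y=0$, because $b_{\rm int}$ is invertible, and $w_x$ is a left eigenvector of $A$ with $Nw_x=0$.
Controllability excludes this, so the closed loop is Hurwitz.
With a standard Gaussian $y_0$, the controller is therefore admissible and realizes $M$.

It remains to divide the drift in \eref{eq:optimal} into its lossless and irreversible parts.
For $\epsilon=1$, take $f=\Omega y$ and $g=-b^\top y-CRy$.
Then $g+Cx=C(x-Ry)-b^\top y$, and \eref{eq:heat} gives
\begin{equation}
{\dot Q}/T=\tr(CPC^\top)+|b|^2-|b|^2-\tr(SC)=\tr(LC).
\end{equation}
For $\epsilon=0$, let $\alpha=\tr(LC)/|b|^2$, and take $f=(\Omega-bCR+\alpha bb^\top)y$ and $g=-(1+\alpha)b^\top y$.
The choice of $\alpha$ makes $\nabla\cdot f=0$, and
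\begin{equation}
{\dot Q}/T=\alpha(1+\alpha)|b|^2=\tr(LC)+[\tr(LC)]^2/|b|^2 .
\end{equation}
The last term vanishes as $\lambda\to\infty$.
Theorem~\ref{thm:main} is proved.\hfill$\square$

For $\epsilon=1$ the device is easy to picture.
It is a lossless network with energy $T|y|^2/2$, terminated by resistors, together with a source that subtracts the predicted signal $CRy$ at the sensor port.
The network alone has the Boltzmann distribution, and only the prediction error drives it.

\subsection{Optimal control and the transfer entropy rate}

The gain $L_*$ belongs to every ${\cal L}(\Pi)$.
By \eref{eq:key}, it is the only member of ${\cal L}(P_*)$.
Comparing with \eref{eq:TE}, we find
\begin{equation}\label{eq:twice}
\kappa(\Pi)\le\kappa(P_*)=2{\dot I}_{x\to Y}.
\end{equation}
Thus the transfer entropy does have a meaning for a single memory: $2T{\dot I}_{x\to Y}$ is an \emph{upper} bound on the least heat for every strictly feasible task.
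Optimal control needs all of it, even when the action has fewer components than the state.

Let $(A,B)$ be stabilizable, and let ${\cal J}=\tr(\Phi_x\Sigma)+\tr(\Phi_u\Sigma_{uu})$ with $\Phi_x,\Phi_u\succ0$.
Write ${\cal J}_*$ for the optimal linear-quadratic-Gaussian cost and $G$ for the optimal regulator gain.
The usual completion of squares~\cite{Kwakernaak} gives, for stationary $M$,
\begin{equation}\label{eq:LQ}
{\cal J}-{\cal J}_*=\tr\left[\Phi_u\,(G,I)\,M\,(G,I)^\top\right]-\tr(\Phi_uGP_*G^\top).
\end{equation}

\begin{corollary}\label{cor:LQG}
Suppose that the optimal compensator $(A-BG-L_*C,\,L_*,\,G)$ is minimal, that is, controllable and observable.
Let ${\dot Q}(c)$ be the infimum of the heat rate over admissible controllers that realize some $M$ with ${\cal J}\le c$.
Then ${\dot Q}(c)\le2T{\dot I}_{x\to Y}$ for all $c>{\cal J}_*$, and
\begin{equation}
\lim_{c\downarrow{\cal J}_*}{\dot Q}(c)=2T{\dot I}_{x\to Y}.
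\end{equation}
\end{corollary}

\begin{proof}
Let $M_*$ be the moment matrix of the optimal loop.
Its estimate has a positive definite covariance, because the compensator is controllable.
Hence $M_*+{\rm diag}(0,\eta I)$ is strictly feasible for every $\eta>0$.
The upper bound follows from theorem~\ref{thm:main} and \eref{eq:twice}.

For the lower bound, take controllers with ${\cal J}\to{\cal J}_*$.
Their matrices $\Pi$ are bounded, and \eref{eq:LQ} with $M\succeq{\rm diag}(\Pi,0)$ shows that $G(\Pi-P_*)G^\top\to0$.
The minimizers in \eref{eq:kappa} lie in a compact set of stabilizing gains.
Any limit point $L$ satisfies $G(P_L-P_*)G^\top=0$.
By \eref{eq:key}, this means that $G\rme^{A_Lt}(L-L_*)=0$ for all $t\ge0$.

So the smallest $A_L$-invariant subspace containing the range of $L-L_*$ lies in $\ker G$.
It is then also invariant under $A_L+(L-L_*)C-BG=A-BG-L_*C$.
Observability makes it zero, and $L=L_*$.
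Therefore $\kappa(\Pi)\to\tr(L_*C)$, and part (i) of theorem~\ref{thm:main} completes the proof.
\end{proof}

The factor two agrees with the efficiency bound of~\cite{Hartich2016}, which concerns memories that are exact sufficient statistics.
The corollary assumes only that the performance is nearly optimal, and it shows that the factor two is also enough.

\subsection{Feedback cooling}

The model of~\cite{HS} is a particle of mass $m$ and friction $\gamma$ at temperature $T$, whose velocity is read with noise intensity $\sigma^2$.
In our notation $A=-\gamma/m$, $B=1/m$, $N=2\gamma T/m^2$ and $C=\sqrt2/\sigma$.
With ${\rm SNR}=2T/(\gamma\sigma^2)$ and $LC=q\gamma/m$, equation \eref{eq:lyap} becomes
\begin{equation}\label{eq:scalar}
\frac{mP_L}{T}=\frac{1+q^2/{\rm SNR}}{1+q},\qquad q>-1 .
\end{equation}
The minimum of this expression is $\theta_*=2/(1+\sqrt{1+{\rm SNR}})$.

Suppose that we hold the kinetic temperature at $m\Sigma=\theta T$, with $\theta_*<\theta<1$.
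Then $\Pi\le\theta T/m$.
Equality is approached by letting $\Sigma_{uu}\to\infty$, since \eref{eq:stationary} fixes $\Sigma_{xu}$.
Theorem~\ref{thm:main} tells us to take the smaller $q$ at which \eref{eq:scalar} equals $\theta$.
The extracted work is ${\dot W}_{\rm ext}=(\gamma/m)T(1-\theta)$, and we obtain the following.

\begin{corollary}
Over all admissible controllers that realize a task with kinetic temperature $\theta T$, where $\theta_*<\theta<1$,
\begin{equation}\label{eq:cooling}
\sup\frac{{\dot W}_{\rm ext}}{\dot Q}=\frac12\left(\theta+\sqrt{\theta^2-\frac{4(1-\theta)}{\rm SNR}}\right).
\end{equation}
\end{corollary}

The entropy pumping and the information flow bound this efficiency by $\theta$~\cite{HS,Dechant}.
That value is approached only as ${\rm SNR}\to\infty$.
At maximum power the efficiency is $\theta_*/2$.
The square root vanishes there, so giving up a small amount of cooling saves heat in proportion to its square root.
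A related square-root trade-off is known for pairs of scalar linear Langevin equations~\cite{Hartich2016,MatsumotoSagawa}.
\Eref{eq:cooling} holds whatever the size and nonlinearity of the controller.

\subsection{Overdamped memories}

The lower bound of theorem~\ref{thm:main} covers overdamped controllers, but the construction used a lossless drift.
In general this cannot be avoided.

Consider estimation, with $B=0$ and $p=n$, by an autonomous controller with $f=0$.
We call a steady state \emph{regular} if two conditions hold.
First, it has a smooth positive density $p(x,y)$ with all moments finite.
Second, the coefficients, $\ln p(x,y)$ and $\ln p(y)$ have two continuous derivatives and, together with these, grow at most polynomially.
Let ${\dot Q}_{\rm od}(\delta)$ be the infimum of the heat rate over regular steady states of such controllers with
\begin{equation}
\E|x-u|^2\le\tr P_*+\delta .
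\end{equation}

\begin{theorem}\label{thm:over}
In the setting of theorem~\ref{thm:main}, let $A$ be Hurwitz with stationary covariance $\Sigma\succ P_*$, and let ${\rm rank}\,C<n$.
There are constants $c_1,c_2>0$, depending only on $A$, $N$ and $C$, such that for all sufficiently small $\delta>0$,
\begin{equation}
c_1T/\delta\le{\dot Q}_{\rm od}(\delta)\le c_2T/\delta .
\end{equation}
\end{theorem}

The condition $\Sigma\succ P_*$ says that the record carries some information about every direction of the state.
The proof is in \ref{sec:over}.
Its idea is that the optimal estimate must move in a direction in which it does not diffuse.
In an overdamped device, little diffusion means high friction, and motion against that friction is expensive.
With lossless elements the least heat for the same task stays at or below $2T{\dot I}_{x\to Y}$ as $\delta\to0$.

\subsection{Discussion}

Three of the information measures compared in~\cite{HS} reappear in the exact cost.
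The information flow gives it after maximization over virtual plants.
The transfer entropy rate gives half of its largest value.
The quantity $\tr(LC)$ is the rate at which the measurement correction contracts phase space in the error dynamics of the observer.
This has the form of the entropy pumping of Kim and Qian~\cite{KimQian}, but it refers to the slowest adequate observer rather than to the actual feedback force.

Our ${\dot Q}$ counts the reservoir of the controller and sensor only.
It can be negative for tasks that heat the plant and so use the plant's reservoir as an entropy sink.
Losses in real actuators, which can dominate in experiments~\cite{Dechant}, are additional.
We have not treated nonlinear plants or controllers with jumps.
On the boundary of the feasible set, theorem~\ref{thm:main} asserts only the lower bound.
In theorem~\ref{thm:over} we have found the order of the cost but not its constant.

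\section{Summary}

A controller must satisfy the second law for every plant that could have produced its input.
For linear Gaussian plants with a given thermal sensor, and for strictly feasible second-moment tasks, these constraints determine the least heat of admissible Langevin controllers exactly.
It is $T$ times the pole shift of the slowest observer that is accurate enough, and linear devices with lossless elements approach it.
This yields the full efficiency curve of feedback cooling and, under the conditions of corollary~\ref{cor:LQG}, a price of $2T$ per nat of transfer entropy for optimal control.
Under the conditions of theorem~\ref{thm:over}, an overdamped memory cannot approach optimal estimation at any finite power.

\appendix

\section{Entropy balance with degenerate noise}\label{sec:balance}

We prove lemma~\ref{lem:balance} by the change of path measure that underlies integral fluctuation theorems~\cite{Seifert}.
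Fix $t$.
Let $p_0$ be the density of $z_0$, let $\rho$ be the standard Gaussian density, and set
\begin{equation}
{\cal E}=\exp\left[-\sqrt2\int_0^t\phi\cdot\rmd W-\int_0^t\left(|\phi|^2-\nabla\cdot v'\right)\rmd s\right],
\end{equation}
with an It\^o integral.
We claim that
\begin{equation}\label{eq:IFT}
\E\left[{\cal E}\,\rho(z_t)/p_0(z_0)\right]\le1 .
\end{equation}

Suppose first that $v$, $\beta_j$ and $\phi_j$ vanish outside a ball.
By Girsanov's theorem, $\E[{\cal E}\rho(z_t)\,|\,z_0=z]=U(0,z)$, where
\begin{equation}
U(s,z)=\E'_{s,z}\left[\exp\left(\int_s^t\nabla\cdot v'\,\rmd s'\right)\rho(z_t)\right]
\end{equation}
and $\E'$ refers to \eref{eq:z} with $v'$ in place of $v$.
For smooth coefficients with bounded derivatives, the solution depends smoothly on its starting point, with derivatives that have all moments; no ellipticity is needed~\cite{Kunita}.
Thus $U$ is a classical solution of the Feynman-Kac equation, which here has the form
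\begin{equation}
\partial_sU+\nabla\cdot\Big(v'U+\sum_j\beta_j\,\beta_j\cdot\nabla U\Big)=0,\qquad U(t,\cdot)=\rho .
\end{equation}
Outside the ball, $U=\rho$ and the flux vanishes.
Hence $\int U(0,z)\,\rmd z=\int\rho\,\rmd z=1$, which implies \eref{eq:IFT}.

In general, multiply $v$, $\beta_j$ and $\phi_j$ by a smooth cutoff equal to one near a large ball.
Paths that stay in the ball are unaffected, so \eref{eq:IFT} holds with the expectation restricted to them.
Since $z$ does not explode, monotone convergence removes the restriction.

The It\^o integral has mean zero, because $\E\int_0^t|\phi|^2\rmd s<\infty$.
Jensen's inequality applied to \eref{eq:IFT} now gives
\begin{equation}
\E\int_0^t\left(|\phi|^2-\nabla\cdot v'\right)\rmd s\ge\E\ln\rho(z_t)-\E\ln p_0(z_0).
\end{equation}
The right side is bounded below uniformly in $t$, and the lemma follows.\hfill$\square$

\section{Cost of overdamped estimation}\label{sec:over}

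We prove theorem~\ref{thm:over}, starting with the lower bound.
Averages refer to a regular steady state, which justifies the integrations by parts.
We write $\|\cdot\|$ for the root mean square.
Constants depend only on $A$, $N$ and $C$, and we take $\delta\le1$.

\medskip\noindent{\it The optimal estimate.}
Given $x_0$, $y_0$ and the record up to time $t$, the state $x_t$ is Gaussian.
Its conditional covariance is deterministic and tends to $P_*$~\cite{Kwakernaak}.
The memory $y_t$ is a function of these data.
Taking a weak limit point as $t\to\infty$, we may therefore write the steady state as
\begin{equation}\label{eq:decomp}
x=m+e_*,
\end{equation}
where $e_*$ is a centered Gaussian of covariance $P_*$, independent of $(m,y)$, and $m$ is a centered Gaussian of covariance $\Sigma-P_*$.
Let $\hat x=\E[x|y]$, $e=x-\hat x$ and $P=\E ee^\top$.
Then
\begin{equation}\label{eq:close}
P\succeq P_*,\qquad\|m-\hat x\|^2=\tr(P-P_*)\le\delta .
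\end{equation}

\medskip\noindent{\it Steady-state balances.}
Let $\partial_j=b_j\cdot\nabla_y$, and define
\begin{equation}
s_j=\partial_j\ln p(x|y),\qquad \nu_j=g_j+(Cx)_j-\partial_j\ln p(x,y).
\end{equation}
Let ${\cal G}$ be the generator of the plant.
Since $f=0$, stationarity says that
\begin{equation}\label{eq:weak}
\E[{\cal G}\xi]+\E[\nu\cdot\partial\xi]=0
\end{equation}
for test functions $\xi(x,y)$.
The choices $\xi=\ln p(x|y)$ and $\xi=\ln p(x,y)$ give
\begin{equation}\label{eq:flow}
\E[\nu\cdot s]=\E[\nu\cdot\partial\ln p(x,y)]=\tr A+\frac12\tr(N{\cal F})={\dot I}_{\rm flow}.
\end{equation}
Here ${\cal F}$ is the second moment of $\nabla_x\ln p(x|y)$, and ${\cal F}\succeq P^{-1}$ by the Cram\'er-Rao inequality.

Put $\nu'=\nu-(1-\epsilon)Cx$.
By \eref{eq:heat}, ${\dot Q}/T=\E[(g+\epsilon Cx)\cdot\nu']$.
Also $\E[Cx\cdot\partial\ln p(x,y)]=0$, because the sensor fields have no divergence.
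Hence ${\dot Q}/T=\|\nu'\|^2+{\dot I}_{\rm flow}$, and
\begin{equation}\label{eq:nu}
\|\nu\|\le({\dot Q}/T-\tr A)^{1/2}+\|Cx\| .
\end{equation}

Next, $\E[s|y]=0$, and $\nu$ differs from $Ce-s$ by a function of $y$.
So \eref{eq:flow} gives ${\dot I}_{\rm flow}=\E[(Ce-s)\cdot s]$.
For $a=s-Ce/2$ it follows that
\begin{equation}\label{eq:a}
\fl \|a\|^2=\frac14\tr(CPC^\top)-{\dot I}_{\rm flow}\le-\frac12\tr(N_PP^{-1})=O(\delta).
\end{equation}
The last step uses $N_{P_*}=0$ and \eref{eq:close}.

\medskip\noindent{\it A direction without diffusion.}
Since ${\rm rank}\,C<n$, there is a unit vector $w$ with $CP_*w=0$.
Set $\psi(y)=\E[\sin(w\cdot x)|y]$.
The Gaussian vector $Ce_*$ is independent of $(w\cdot e_*,m,y)$, so
\begin{equation}
\fl \partial\psi=\E[\sin(w\cdot x)\,s\,|\,y]=\E\left[\sin(w\cdot x)\left(a+\frac12C(m-\hat x)\right)\Big|\,y\right].
\end{equation}
By \eref{eq:close} and \eref{eq:a}, $\|\partial\psi\|=O(\sqrt\delta)$.

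By \eref{eq:decomp}, $\psi=c\,\E[\sin(w\cdot m)|y]$ with $c=\exp(-w^\top P_*w/2)$.
The conditional mean is the best predictor in mean square, and therefore
\begin{equation}\label{eq:psi}
\|\psi-c\sin(w\cdot m)\|\le c\,\|\sin(w\cdot\hat x)-\sin(w\cdot m)\|\le\sqrt\delta .
\end{equation}
The vector $\E[\sin(w\cdot m)Ax]$ is a positive multiple of $A(\Sigma-P_*)w$, which is not zero.
By cutting off a suitable linear function, we obtain a smooth, compactly supported $\chi(x)$ with $\E[\sin(w\cdot m)\,{\cal G}\chi]\ne0$.
This function does not depend on the controller, because the law of $(x,m)$ does not.

We use $\xi=\chi(x)\psi(y)$ in \eref{eq:weak}.
This is legitimate by approximation, since $\psi$ is bounded and its gradient has all moments.
The result is
\begin{equation}
|\E[\psi\,{\cal G}\chi]|\le\sup|\chi|\;\|\nu\|\,\|\partial\psi\| .
\end{equation}
For small $\delta$, \eref{eq:psi} bounds the left side below by a positive constant.
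Thus $\|\nu\|$ is at least a constant times $\delta^{-1/2}$, and \eref{eq:nu} gives ${\dot Q}\ge c_1T/\delta$.

\medskip\noindent{\it The upper bound.}
Repeat the construction of \sref{sec:construction} with $L=L_*$, $d=n$, $R=K=(\Sigma-P)^{1/2}$ and $b_{\rm int}=\sqrt\eta\,R^{-1}$.
The steady state is a nondegenerate Gaussian, hence regular.
Its excess error $\tr(P-P_*)$ is proportional to $\eta$, and we set it equal to $\delta$.
The drift matrix $\Omega-bb^\top-bCR$ stays bounded as $\eta\to0$.
We produce this drift with $f=0$, with $g_j=0$ at the sensor ports, and with the internal forces
\begin{equation}
g_{\rm int}=b_{\rm int}^{-1}(\Omega-bb^\top-bCR)\,y .
\end{equation}
Then \eref{eq:heat} gives ${\dot Q}=O(T/\eta)=O(T/\delta)$.\hfill$\square$

\end{document}
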